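# Predicting Feedback Loops That Were Never Closed

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trajectory library of a feedback loop can be computed from input-output libraries of its two components. We study the case in which no component has been observed alone and no input has been recorded. The only data are noise-free scalar free responses of some pairwise feedback loops. For generic strictly causal SISO linear systems of known common order $n$, we decide, for every graph of recorded pairs, which unrecorded loops are determined. For $n\ge2$, such a loop is determined exactly when its two systems lie in a connected component with at least two independent cycles and, if that component is bipartite, on opposite sides of it. Thus, among $Q\ge4$ such systems, $Q+1$ recorded loops can determine all the others, and $Q$ cannot. A connected graph with one cycle leaves finitely many explanations of the data, up to a rescaling of gains. If the cycle has odd length $k$, their number over the complex field is exactly $\binom{2n-1}{n}^k$.

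## I. Introduction

**Prediction from composed libraries.** Stored trajectories of a linear system can replace a parametric model [2]. De Persis and Tesi [1] build prediction machines on this principle and show that libraries can be composed. From input-output libraries of two *atoms*, they compute the output library of the feedback interconnection, whose modes need not belong to either atom [1, Sec. VII].

**Learning from loops alone.** That construction needs the input and the output of each atom. We ask whether the atomic libraries can be dispensed with. Suppose that some pairs of unknown atoms have run in feedback, and that one output of each loop has been stored. Can we predict a pair that has never been connected?

One loop says nothing about either of its atoms. If both have order $n$, any minimal system of order $n$ could be one of them. All information must therefore come from the reuse of atoms in several loops. For generic atoms of a common order, we show that the answer depends only on the cycles of the graph of recorded pairs.

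**Relation to earlier work.** Generalization to unseen pairs has been treated as matrix completion [3], and uniqueness of completions has been studied through rigidity theory [4]–[7]. At each frequency, the characteristic polynomials of our loops are entries of a symmetric matrix of rank two. Such a $Q\times Q$ matrix has $2Q-1$ degrees of freedom, so completing it frequency by frequency needs at least $2Q-1$ entries. Knowledge of the orders couples the frequencies, and we show that $Q+1$ entries then suffice. Our uniqueness proof adapts two ideas from rigidity theory: Connelly's comparison of tangent spaces [8] and Tanigawa's deletion of a vertex [9].

Network identifiability concerns the modules of a single network driven by external signals [10], [11]. Finite ambiguities occur there too [12]. Here there are many separate loops and no excitation. Intersection theory has been used to count the controllers that place the poles of a known plant [13], [14]. In our count, both systems in every loop are unknown.

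**Main contributions.** All results concern noise-free data and generic atoms of known orders.

**(i) One cycle.** Section III shows that a cycle of loops fixes its atoms up to finitely many possibilities and a rescaling of gains. Except for odd cycles of first-order atoms, several possibilities are real on an open set of atoms (Proposition 1).

**(ii) Two cycles.** For a common order, Section IV shows that any connected graph with two independent cycles removes the finite ambiguity (Theorem 1). This yields a classification of all graphs and pairs (Theorem 2), and the sharp threshold $Q+1$ for $n\ge2$ and $Q\ge4$ (Corollary 2).

**(iii) The size of the ambiguity.** Section V counts the complex explanations of every odd cycle, for arbitrary orders (Theorem 3).

**(iv) An explicit predictor.** For a common order and connected graphs containing the complete bipartite graph $K_{2,3}$, Section VI reduces prediction to one greatest common divisor and linear equations. It also counts the explanations of a four-cycle.

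## II. Prediction of unrecorded loops

### A. Framework and problem definition

Consider $Q$ discrete-time SISO atoms with minimal realizations $(A_i,B_i,C_i)$ and transfer functions
$$
G_i=b_i/a_i,\qquad a_i\text{ monic of degree }n_i\ge1,\qquad \deg b_i<n_i .
$$
As in [1], the *loop* $\{i,j\}$, $i\ne j$, is the autonomous system defined by $u_i=y_j$ and $u_j=y_i$. One of its two outputs is recorded. Its *library* is a matrix whose columns are output windows of length $T>n_i+n_j$. Libraries are assumed rich, meaning that their columns span all such windows. The recorded loops are the edges of a simple graph $\Gamma$ with vertices $1,\dots,Q$ and edge set $E$.

**Problem 1.** Given the orders and the libraries of the loops in $E$, find the space of output trajectories of a loop $\{u,v\}\notin E$.

Once this space is known, every trajectory of the loop can be continued exactly from $n_u+n_v$ samples [1, Lemma 3].

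### B. Basic notions and working assumptions

*1) Libraries and polynomials.* Let $P_m$ be the space of polynomials of degree less than $m$, and let $\sigma$ be the forward shift. Write $x_i=(a_i,b_i)$, and define
$$
\chi_{ij}=\langle x_i,x_j\rangle:=a_ia_j-b_ib_j,\qquad \Delta_{ij}:=a_ib_j-a_jb_i .
$$
The characteristic polynomial of the loop $\{i,j\}$ is $\chi_{ij}$. A family $x=(x_1,\dots,x_Q)$ is *coprime* if its $2Q$ polynomials are nonzero and pairwise coprime.

**Lemma 1 (Content of a library).** *For a coprime family, the output trajectories of the loop $\{i,j\}$ are exactly the solutions of $\chi_{ij}(\sigma)y=0$. The span of its library and $\chi_{ij}$ determine each other.*

*Proof.* It suffices to prove observability from $y_i$. Suppose that $(\xi_i,\xi_j)$ is an eigenvector of the loop, with eigenvalue $\lambda$ and $C_i\xi_i=0$. Then $A_j\xi_j=\lambda\xi_j$ and $(\lambda I-A_i)\xi_i=B_iC_j\xi_j$. Observability of atom $i$ excludes $\xi_j=0$. Hence $a_j(\lambda)=0$ and $C_j\xi_j\neq0$. The second equation makes $\lambda$ a zero of atom $i$, so $b_i(\lambda)=0$. This contradicts coprimeness. ∎

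*2) Explanations.* Let $X$ be the complex affine space of all families with the given orders, so that $\dim X=2\sum n_i$. The data are the value of the polynomial map
$$
F_\Gamma(x):=(\chi_{ij})_{\{i,j\}\in E}.
$$
We drop the subscript when the graph is clear, and we denote by $Z$ the Zariski closure of the image. A property is *generic* if it holds outside a proper algebraic subset. It then holds for almost every real family.

**Definition 1.** An *explanation* of $x$ is an $x'\in X$ with $F(x')=F(x)$. The polynomial $\chi_{uv}(x')$ is a *candidate* for the loop $\{u,v\}$, and a *real candidate* if $x'$ is real. The loop is *determined by* $\Gamma$ if it has only one real candidate for generic real $x$.

*3) Rescalings and rigidity.* Let $\Gamma$ be connected. A *rescaling* replaces each $b_i$ by $\gamma_ib_i$, where $\gamma_i\gamma_j=1$ on every edge. It preserves the data.

If $\Gamma$ is bipartite, the factors are $\gamma$ on one side and $1/\gamma$ on the other, and we set $\beta(\Gamma)=1$. Otherwise they are a common sign, and we set $\beta(\Gamma)=0$. Explanations related by a rescaling form a *class*.

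The rank of $dF$ is at most $\dim X-\beta$. We call $x$ *regular* if equality holds at $x$, and $\Gamma$ *rigid* if it has a regular point. In that case regularity is generic.

**Lemma 2 (Explanations of generic data).** *Let $\Gamma$ be connected and rigid. Fix a generic property that is invariant under rescaling. For generic $x$, all explanations have this property, are regular and coprime, and form finitely many classes.*

*Proof.* The Zariski closure $B$ of the set where one of these three properties fails is proper and invariant under rescaling. If $\beta=0$, then $\dim F(B)<\dim X=\dim Z$. If $\beta=1$, classes are curves outside the set where all $b_i$ vanish, which has codimension at least two. Since $F$ is constant on classes, $\dim F(B)\le\dim X-2<\dim Z$.

A generic fiber therefore avoids $B$. It is smooth of dimension $\beta$, so it is a finite union of classes. ∎

The number of classes is generically constant. For a cycle of $k$ atoms of order $n$, we denote it by $D(k,n)$.

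## III. One cycle: finitely many explanations

### A. Propagation along an edge

**Lemma 3 (Sylvester map).** *Let $a_i,b_i$ be coprime and $n_j\le n_i$. The map $\xi\mapsto\langle x_i,\xi\rangle$ from $P_{n_j}^2$ to $P_{n_i+n_j}$ is injective, and it is bijective if $n_j=n_i$.*

*Proof.* If $a_if=b_ig$, then $a_i$ divides $g$, so $g=f=0$. For equal orders, the dimensions agree. ∎

Thus, for equal orders, $x_i$ and $\chi_{ij}$ determine $x_j$, and $\chi_{ij}$ can be any monic polynomial of degree $2n$.

### B. Rigidity and ambiguity of cycles

In this subsection $\Gamma$ is the cycle $1,\dots,k$, with $k\ge3$ and indices taken modulo $k$.

**Lemma 4 (First-order cycles).** *A cycle of first-order atoms is rigid. For odd $k$, $D(k,1)=1$. For even $k$, $D(k,1)=k-2$, distinct classes have distinct denominators, and a generic real family has at least two classes with real representatives.*

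*Proof.* Write $a_i=z-p_i$. The coefficients of $z$ force an explanation to have $p_i'=p_i+(-1)^i\theta$, with $\theta=0$ if $k$ is odd. The constant coefficients then give
$$
b_i'b_{i+1}'=\mu_i(\theta):=b_ib_{i+1}+(-1)^i(p_{i+1}-p_i)\theta-\theta^2 .
$$
For odd $k$, these equations fix $b'$ up to a common sign. Their linearization is $\varepsilon_i+\varepsilon_{i+1}=0$, where $\varepsilon_i=\delta b_i/b_i$, and it has only the zero solution.

Let $k$ be even. Generically the $\mu_i$ are pairwise coprime. The classes then correspond to the roots of
$$
\Phi:=\prod_{i\text{ even}}\mu_i-\prod_{i\text{ odd}}\mu_i .
$$
We have $\Phi(0)=0$ and, generically,
$$
\Phi'(0)=\Big(\prod_i b_i\Big)\sum_i\frac{p_{i+1}-p_i}{b_ib_{i+1}}\ne0 .
$$
The linearized equations thus force $\delta\theta=0$ and leave only the rescaling. This proves rigidity.

The polynomial $\Phi$ of another explanation is a translate of this one. By Lemma 2, all roots of $\Phi$ are therefore simple. The terms $\theta^k$ and $\theta^{k-1}$ cancel in $\Phi$. When all $p_i$ are equal, the coefficient of $\theta^{k-2}$ is $\pm\sum_i(-1)^ib_ib_{i+1}$, so it is generically nonzero. Hence there are $k-2$ roots. This number is even and one root is real, so a second root is real. ∎

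To reach higher orders, we insert a canceled pole.

**Lemma 5 (Raising an order).** *Let $x$ be regular for a cycle. Let $j,l$ be the neighbors of $i$, and suppose that $G_j\ne G_l$. For all but finitely many $\alpha$, replacing $x_i$ by $(z-\alpha)x_i$ gives a regular point for the cycle in which atom $i$ has order $n_i+1$.*

*Proof.* Parametrize the enlarged atom as $\big((z-\alpha)a_i,\ (z-\alpha)b_i+ca_i\big)$. Its loop with $j$ has polynomial $(z-\alpha)\chi_{ij}-ca_ib_j$. At $c=0$, the variation of this polynomial is
$$
(z-\alpha)\,\delta\chi_{ij}-\chi_{ij}\,\delta\alpha-a_ib_j\,\delta c ,
$$
and likewise for $l$.

Suppose that the variations on all edges vanish. Evaluating these two at $z=\alpha$ gives a linear system for $(\delta\alpha,\delta c)$ with determinant $a_i(\alpha)^2\Delta_{jl}(\alpha)$. For all but finitely many $\alpha$, it follows that $\delta\alpha=\delta c=0$, and then $\delta x\in\ker dF_x$. The rank has increased by two, as has $\dim X$. ∎

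**Proposition 1 (Cycles).** *Every cycle is rigid, whatever the orders. Unless $k$ is odd and all orders are one, there is a nonempty open set of real families having real explanations in two different classes. For even $k$, the generic number of classes is at least $k-2$.*

*Proof.* Rigidity follows from Lemmas 4 and 5, since inserting a canceled pole does not change any $G_i$.

For even $k$, the alternating sum of the subleading coefficients of the $\chi_{i,i+1}$ vanishes. By a dimension count, $Z$ is this hyperplane. For odd $k$, $Z$ is the whole space of data. In both cases $F$ is a submersion into the affine space $Z$ at regular points.

Suppose that several regular families share the same data, have different denominators, and each consist of pairwise distinct transfer functions. We can raise their orders simultaneously by Lemma 5, using the same real $\alpha$ for all of them. By the submersion property, the resulting explanations persist for all nearby data, and real ones stay real for real data. Lemma 4 therefore settles even $k$.

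For odd $k$, it remains to treat the orders $(2,1,\dots,1)$. Let $\zeta$ be the root of $b_1$. Choose a generic real family with $G_k(\zeta)/G_2(\zeta)>0$, and write this ratio as $\gamma^2$, where $\gamma^2\ne1$. The polynomial $\gamma^{-1}a_2b_k-\gamma a_kb_2$ has degree one and vanishes at $\zeta$. It therefore equals $b_1/\kappa$ for a constant $\kappa\neq0$.

Multiply $b_2,b_3,\dots,b_k$ by $\gamma,\gamma^{-1},\dots,\gamma^{-1}$ alternately, and set
$$
a_1'=a_1+\kappa(\gamma-\gamma^{-1})b_2b_k,\qquad b_1'=\kappa\Delta_{2k}. \tag{1}
$$
Substitution gives $a_1'a_2-\gamma b_1'b_2=\chi_{12}$ and $a_1'a_k-\gamma^{-1}b_1'b_k=\chi_{1k}$. The other loops are unchanged. This is a real explanation with $a_1'\ne a_1$, and it is regular and coprime by Lemma 2. ∎

**Corollary 1.** *Let all atoms have order $n$. A connected graph containing a cycle is rigid. If it has only one cycle, then for generic real $x$, restriction to that cycle is a bijection between classes of explanations, and it preserves real representatives in both directions.*

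*Proof.* Choose a cycle, odd if possible. By Lemma 3, an element of $\ker dF_x$ that vanishes at one vertex vanishes at all vertices. Hence $\ker dF_x$ embeds into the kernel for the cycle, which has dimension $\beta(\Gamma)$.

If the cycle is unique, Lemma 3 shows that its atoms, together with the polynomials of the remaining edges, are real birational coordinates on $X$. In these coordinates, $F_\Gamma$ is the product of the map of the cycle and an identity map. ∎

## IV. Two cycles: exact prediction

### A. Uniqueness of the explanation

The next result holds for arbitrary orders.

**Proposition 2 (An atom shared by two loops).** *Let $\Gamma_0$ be connected and rigid. Form $\Gamma$ by joining a new vertex $i$ to two distinct vertices $j,l$ of $\Gamma_0$, and suppose that $\beta(\Gamma)=\beta(\Gamma_0)$. For generic $x$, every explanation on $\Gamma$ satisfies*
$$
x_j'=(a_j,\gamma b_j),\qquad x_l'=(a_l,\gamma b_l),\qquad x_i'=(a_i,b_i/\gamma)
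$$
*for some $\gamma\ne0$.*

*Proof.* For generic $x$, the point $F(x)$ is a smooth point of $Z$ with tangent space $\operatorname{Im}dF_x$. Every explanation $x'$ therefore satisfies
$$
\operatorname{Im}dF_{x'}\subseteq\operatorname{Im}dF_x . \tag{2}
$$
Let $\eta\in P_{n_i}^2$ be a variation of $x_i'$ alone. By (2), there is a variation $\xi$ of $x$ with $dF_x\xi=dF_{x'}\eta$. The right side vanishes on the edges of $\Gamma_0$. By rigidity, the restriction of $\xi$ to $\Gamma_0$ is an infinitesimal rescaling. This rescaling extends to $\Gamma$, because $\beta(\Gamma)=\beta(\Gamma_0)$. After subtracting it, we may assume that $\xi$ is supported at $i$.

We have shown that for each $\eta\in P_{n_i}^2$ there is $\xi\in P_{n_i}^2$ with $M'\eta=M\xi$, where
$$
M=\begin{bmatrix}a_j&-b_j\\a_l&-b_l\end{bmatrix},\qquad M'=\begin{bmatrix}a_j'&-b_j'\\a_l'&-b_l'\end{bmatrix}.
$$
Since $\det M=-\Delta_{jl}\ne0$, the rational matrix $S=M^{-1}M'$ maps $P_{n_i}^2$ into itself. Applying it to the unit vectors shows that its entries are polynomials. Applying it to $z^{n_i-1}$ times the unit vectors shows that they are constants.

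The coefficients of $z^{n_j}$ in the first row of $M'=MS$ give $S_{11}=1$ and $S_{12}=0$. Equality of the data on the two new edges reads $M'x_i'=Mx_i$, that is, $Sx_i'=x_i$. Its second component is $S_{21}a_i'+S_{22}b_i'=b_i$. Comparing degrees gives $S_{21}=0$, and $b_i\neq0$ gives $S_{22}\ne0$. Hence $S=\operatorname{diag}(1,\gamma)$. ∎

**Theorem 1 (Uniqueness from two cycles).** *Let all atoms have order $n$, and let $\Gamma$ be connected with $|E|\ge Q+1$. For generic $x$, every complex explanation is a rescaling of $x$.*

*Proof.* The graph contains a subgraph $B$ of one of two types.

In the first type, $B$ consists of three internally disjoint paths with common endpoints. Two of the paths have lengths of equal parity, and one of these two has an interior vertex $i$. If $B-i$ is bipartite, then all three lengths have equal parity, so $B$ is bipartite.

In the second type, $B$ consists of two cycles that share exactly one vertex, or are disjoint and joined by a path. Keep one cycle, odd if possible, and choose on the other a vertex $i$ of degree two in $B$.

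In both cases $B-i$ is connected, contains a cycle, and satisfies $\beta(B-i)=\beta(B)$. It is rigid by Corollary 1. Proposition 2 then gives a vertex $j$ with $x_j'=(a_j,\gamma b_j)$.

By Lemma 3, every neighbor $w$ of $j$ in $\Gamma$ has $x_w'=(a_w,b_w/\gamma)$. Repeating this step reaches all vertices and shows that the factors are reciprocal on every edge. ∎

### B. Which loops are determined

For connected $\Gamma$, call a pair $\{u,v\}$ *compatible* unless $\Gamma$ is bipartite with $u,v$ on the same side. Equivalently, adding the edge $\{u,v\}$ leaves $\beta$ unchanged.

**Theorem 2 (Classification).** *Let all atoms have order $n$, let $\Gamma$ be connected, and let $\{u,v\}\notin E$. An incompatible pair is not determined. For a compatible pair and generic real $x$, the following hold.*

*(i) If $\Gamma$ is a tree, all candidates have the same coefficient of $z^{2n-1}$. Every real monic polynomial of degree $2n$ that has this coefficient and is close enough to $\chi_{uv}$ is a real candidate.*

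*(ii) If $\Gamma$ has exactly one cycle, of length $k$, there are exactly $D(k,n)$ complex candidates.*

*(iii) If $|E|\ge Q+1$, the only complex candidate is $\chi_{uv}$.*

*A compatible pair is determined precisely in case (iii), and in case (ii) with $n=1$ and $k$ odd.*

*Proof.* For an incompatible pair, rescaling gives the candidates $a_ua_v-\gamma^2b_ub_v$. For a compatible pair, $\chi_{uv}$ is invariant under rescaling, so Theorem 1 gives (iii). Let $\Gamma^+$ be $\Gamma$ with the edge $\{u,v\}$ added.

In case (i), $\Gamma^+$ has one cycle, of even length. Its data lie in the hyperplane on which the alternating sum of subleading coefficients around that cycle vanishes. This hyperplane has dimension $2nQ-1$, which is the rank of $dF_{\Gamma^+}$ by Corollary 1. The real submersion theorem gives the claim.

In case (ii), there are $D(k,n)$ classes by Corollary 1. Theorem 1 applies to $\Gamma^+$, and by Lemma 2 its conclusion holds at every explanation of $x$ on $\Gamma$. Two such explanations with the same $\chi_{uv}$ are therefore in the same class. Hence classes and candidates correspond bijectively.

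The last assertion now follows from Lemma 4, Proposition 1 and Corollary 1. ∎

For a disconnected graph, the theorem applies to each component. A pair in different components is never determined, since reversing the signs of the numerators in one component changes $\chi_{uv}$. All competing real explanations used above are coprime. By Lemma 1, they are minimal systems that generate exactly the recorded trajectory spaces.

**Corollary 2 (Number of recorded loops).** *Let $Q\ge4$ atoms have order $n\ge2$. All loops are determined if and only if $\Gamma$ is connected, is not bipartite, and has at least $Q+1$ edges.*

*Proof.* Apply Theorem 2, noting that a graph with $Q\ge4$ vertices and $Q$ edges is not complete. ∎

The classification also fixes how much of a new trajectory must be observed. Say that $r$ samples *suffice* for $y$ if no other trajectory of any real candidate has the same first $r$ samples.

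**Corollary 3 (Length of the past window).** *In the setting of Theorem 2, let $y$ be a generic trajectory of a compatible unrecorded loop. The least sufficient $r$ is $4n-1$ in case (i), at most $2n+1$ in case (ii), and $2n$ in case (iii). With no recorded loops, it is $4n$.*

*Proof.* The first $2n$ samples of a trajectory are free, which settles (iii). For $r\ge2n$, a candidate $\chi_{uv}+p$ fits the past exactly when
$$
p(\sigma)y_t=0,\qquad 0\le t<r-2n .
$$
In case (ii), the first equation excludes each of the finitely many $p\neq0$, for generic $y$.

In case (i), all admissible $p$ lie in $P_m$ with $m=2n-1$, and they fill a neighborhood of zero in that space. With no data, the same holds with $m=2n$, by Lemma 3. Fewer than $m$ equations leave a small nonzero solution. It gives a different future, because $\chi_{uv}$ is the minimal polynomial of $y$.

The first $m$ equations have the Hankel matrix $(y_{s+t})_{0\le s,t<m}$. Its determinant is a nonzero polynomial in the amplitudes of the $2n$ distinct modes of $y$, by the Cauchy–Binet formula. These equations therefore force $p=0$. ∎

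A spanning tree of recorded loops thus saves one sample, whereas two further loops halve the window.

**Remark 1 (Unequal orders).** For any orders and $Q\ge4$, some set of $Q+1$ loops determines all loops. Let atom 1 have the largest order. Record $\{1,j\}$ for all $j\neq1$, together with $\{2,3\}$ and $\{2,4\}$. Propositions 1 and 2, applied to the triangle $1,2,3$ and the new vertex 4, fix atoms 1 and 2 up to a common factor $\gamma$. The edge $\{1,2\}$ forces $\gamma^2=1$, and Lemma 3 fixes the remaining atoms.

Theorem 1 itself fails for unequal orders. Glue a four-cycle to a first-order atom of a triangle with orders $(2,1,1)$. The second explanation (1) extends to the whole graph by rescaling the four-cycle.

## V. Counting the explanations of an odd cycle

**Theorem 3 (Exact ambiguity).** *For a cycle of odd length $k\ge3$ with generic atoms of orders $n_1,\dots,n_k$, the number of classes of complex explanations is*
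$$
\prod_{i=1}^k\binom{n_i+n_{i+1}-1}{n_i}.
$$
*In particular, $D(k,n)=\binom{2n-1}{n}^k$.*

For example, three second-order atoms observed in all three pairings have 27 classes of explanations.

We use the excess intersection formula [15, Secs. 9.1 and 14.1] in the following form. Let $\mathcal E$ be a vector bundle of rank $\dim Y$ on a smooth complex projective variety $Y$. Suppose that the zero scheme of a section is the disjoint union of $N$ reduced points and a smooth subvariety $W$. Then
$$
N=\int_Yc_{\rm top}(\mathcal E)-\int_W\frac{c(\mathcal E)\,c(TW)}{c(TY)}=:N_Y-N_W. \tag{3}
$$

*Proof of Theorem 3.* Put $\chi_i=\chi_{i,i+1}$ and $m_i=n_i+n_{i+1}-1$. Let $\tau_i$ be the sum of the roots of $a_i$. Then
$$
\sum_{\chi_i(\rho)=0}\rho=\tau_i+\tau_{i+1}. \tag{4}
$$
Since $k$ is odd, the data determine every $\tau_i$. By Proposition 1 the data are generic, so the $\tau_i$ and the roots $\rho$ are generic subject to (4).

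*Step 1: compactification.* Let $U_i$ be the $n_i$-dimensional space spanned by $z^{n_i}-\tau_iz^{n_i-1}$ and $P_{n_i-1}$. From now on, $a_i\in U_i$ and $b_i\in P_{n_i}$ denote unknowns, and $t_i$ is the coefficient of $z^{n_i}$ in $a_i$. Set
$$
Y=\prod_i\mathbb P(U_i)\times\mathbb P(P_{n_i}),
$$
and let $h_i,g_i$ be the hyperplane classes of the two factors. Consider the conditions
$$
a_ia_{i+1}-t_it_{i+1}\chi_i=c_i\,b_ib_{i+1}\quad\text{for some }c_i\in\mathbb C. \tag{5}
$$
By (4), both sides lie in $P_{m_i}$. The product $b_ib_{i+1}$ is never zero, so it spans a line subbundle of the trivial bundle $P_{m_i}$. Thus (5) is the vanishing of a section of
$$
\mathcal E=\bigoplus_i\mathcal O(h_i+h_{i+1})\otimes\big(P_{m_i}/\mathcal O(-g_i-g_{i+1})\big).
$$
The rank of $\mathcal E$ is $\sum_i(m_i-1)=\dim Y$.

*Step 2: the zeros.* Every solution has $c_i\ne0$. This is clear if $t_it_{i+1}=0$. Otherwise, $c_i=0$ would make $\tau_i$ a sum of $n_i$ roots of $\chi_i$, which fails generically.

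Call the edge $\{i,i+1\}$ *finite* if $t_it_{i+1}\ne0$. On every other edge, (5) says that $G_iG_{i+1}$ is a nonzero constant. There are three cases.

(a) *All edges are finite.* Normalize $t_i=1$. Since $k$ is odd, the $b_i$ can be scaled to make all $c_i=1$, uniquely up to a common sign. These zeros correspond bijectively to the classes of explanations.

(b) *Some edges are finite and some are not.* Take a maximal run of nonfinite edges, from vertex $j$ to vertex $l\ne j$. Then $t_j,t_l\neq0$, and $G_l$ is a constant multiple of $G_j$ or of $1/G_j$. Both $G_j$ and $G_l$ vanish at infinity, so the first alternative holds. Their reduced monic denominators therefore coincide.

By (5), $\gcd(a_j,b_j)$ divides $\chi_{j-1}$ and $\gcd(a_l,b_l)$ divides $\chi_l$. Summing the roots of the reduced denominators gives
$$
\tau_j-\sum_{\rho\in S}\rho=\tau_l-\sum_{\rho\in S'}\rho, \tag{6}
$$
where $S$ and $S'$ are proper subsets of the roots of $\chi_{j-1}$ and $\chi_l$.

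Relation (6) is not a linear combination of the relations (4). If the two edges differ, such a combination would force $S=S'=\emptyset$ and would then be zero, whereas (6) would read $\tau_j=\tau_l$. If they coincide, $\tau_j$ and $\tau_l$ have equal coefficients in (4) and opposite coefficients in (6). Hence case (b) does not occur for generic data.

(c) *No edge is finite.* Going around the odd cycle shows that $G_i^2$ is constant, so each $G_i$ is constant. These zeros form
$$
W=\{[a_i]=[b_i]\text{ for all }i\}\cong\prod_i\mathbb P(P_{n_i-1}),
$$
which is empty if some $n_i=1$.

*Step 3: multiplicities.* At a zero of type (a), normalize $t_i=c_i=1$. In a tangent vector to (5), the variations $\delta c_i$ can be absorbed into infinitesimal scalings of the $b_i$, since $k$ is odd. What remains lies in $\ker dF$, which is zero by Lemma 2. These zeros are therefore reduced.

At a point of $W$, normalize $a_i=b_i=f_i$ and $c_i=1$. The products $t_it_{i+1}$ vanish to second order. The linearization of (5) is thus
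$$
\varphi_i+\varphi_{i+1}=\delta c_i,\qquad \varphi_i:=(\delta a_i-\delta b_i)/f_i .
$$
Since $k$ is odd, every $\varphi_i$ is constant. Hence $\delta a_i$ and $\delta b_i$ agree modulo $f_i$, and both lie in $U_i\cap P_{n_i}=P_{n_i-1}$. The tangent space of the zero scheme equals that of $W$, so the scheme is smooth along $W$. Formula (3) applies.

*Step 4: the count.* The top Chern class of the $i$th summand of $\mathcal E$ is
$$
K_i=\sum_{p+q=m_i-1}(h_i+h_{i+1})^p(g_i+g_{i+1})^q .
$$
On $W$, both $h_i$ and $g_i$ restrict to the hyperplane class $w_i$. Writing brackets for the extraction of a coefficient, we obtain
$$
N_Y=\Big[\prod_ih_i^{n_i-1}g_i^{n_i-1}\Big]\prod_iK_i,\qquad
N_W=\Big[\prod_iw_i^{n_i-2}\Big]\prod_i\frac{(1+w_i+w_{i+1})^{m_i}}{(1+w_i)^{n_i+1}} .
$$
Define $\Lambda_s=\prod_i\binom{m_i}{n_{i+1}-1-s}$, where a binomial coefficient with negative lower index is zero. Appendix A proves that
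$$
N_Y=\sum_{s\ge0}\Lambda_s,\qquad N_W=\sum_{s\ge1}\Lambda_s . \tag{7}
$$
Therefore $N=\Lambda_0=\prod_i\binom{m_i}{n_i}$. ∎

## VI. An explicit predictor

Theorem 1 does not provide an efficient algorithm for every graph. We now give a direct construction for graphs containing $K_{2,3}$. In this section all atoms have order $n$.

Suppose that atoms 1 and 2 have each been paired with atoms $j$ and $l$. Multiplicativity of determinants gives
$$
R_{jl}:=\chi_{1l}\chi_{2j}-\chi_{1j}\chi_{2l}=\Delta_{12}\Delta_{jl}. \tag{8}
$$
The left side is known from the libraries. The next lemma shows that it is enough to identify its factor $\Delta_{12}$.

**Lemma 6 (Three atoms from one factor).** *Let $\chi_{13}$ and $\chi_{23}$ be coprime, and consider the linear equation*
$$
\chi_{13}f_2-\chi_{23}f_1=\Delta_{12}f_3 . \tag{9}
$$
*Its only solution with $f_1,f_2$ monic of degree $n$ and $f_3\in P_n$ is $(a_1,a_2,b_3)$. Its only solution with $f_1,f_2\in P_n$ and $f_3$ monic of degree $n$ is $(b_1,b_2,a_3)$.*

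*Proof.* Both triples solve (9), and they are independent over $\mathbb C(z)$. Any solution $f\in P_n^3$ is therefore $p(b_1,b_2,a_3)+q(a_1,a_2,b_3)$ with $p,q$ rational. For $s=1,2$,
$$
p\chi_{s3}=a_sf_3-b_3f_s,\qquad q\chi_{s3}=a_3f_s-b_sf_3 .
$$
Coprimeness makes $p$ and $q$ polynomials. The right sides have degree less than $2n$, so $p=q=0$. ∎

**Proposition 3 (Prediction by linear algebra).** *Let the atoms be generic of order $n$, and let $\Gamma$ be connected and contain $K_{2,3}$. The polynomial of every compatible loop can be computed from one greatest common divisor and the solution of linear systems.*

*Proof.* Let atoms 1 and 2 be paired with atoms 3, 4 and 5. For fixed $x_i$, Lemma 3 shows that $\Delta_{ij}$ ranges over all of $P_{2n}$ as $x_j$ varies. Hence $\Delta_{34}$ and $\Delta_{35}$ are generically coprime. By (8), $\gcd(R_{34},R_{35})$ equals $\Delta_{12}$ up to a constant, and this constant amounts to a rescaling of $K_{2,3}$.

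Lemma 6 now gives atoms 1, 2 and 3. Lemma 3 gives the other atoms along a spanning tree that contains the edges $\{1,3\}$ and $\{2,3\}$. The result is correct up to a rescaling of this tree.

If $\Gamma$ is bipartite, nothing more is needed. Otherwise some edge $\{i,j\}$ lies within one side of the tree, and the linear equation $a_ia_j-\gamma^2b_ib_j=\chi_{ij}$ gives $\gamma^2$. This fixes every $\chi_{uv}$. ∎

With a four-cycle alone, the factor in (8) cannot be identified. Every choice turns out to be consistent with the data.

**Proposition 4 (Four-cycles).** *We have $D(4,n)=\binom{4n-2}{2n-1}$.*

*Proof.* Consider the cycle $1,3,2,4$. Generically, $R_{34}$ has degree $4n-2$, has simple roots, and is coprime to $\chi_{13}$. Let $J$ be the variety of pairs consisting of data in $Z$ and a monic divisor $\Delta$ of $R_{34}$ that has degree $2n-1$ and is coprime to $\chi_{13}$.

Given $\Delta,\chi_{13},\chi_{14},\chi_{23}$, the equation of the hyperplane $Z$ fixes the subleading coefficient of $\chi_{24}$. Divisibility fixes its residue modulo $\Delta$, and hence its other $2n-1$ coefficients. Thus $J$ is irreducible of dimension $8n-1=\dim Z$.

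Normalize families by making $\Delta_{12}$ monic of degree $2n-1$. These families form a variety of dimension $8n-1$, whose map to $J$ is generically injective by Lemma 6. The complement of its image therefore has dimension less than $\dim Z$. For generic data, each of the $\binom{4n-2}{2n-1}$ divisors thus comes from exactly one class. ∎

**Example 1 (One cycle cannot decide stability).** Put $w=10z$ and $G_i=b_i/(w-p_i)$. Consider two families of five stable atoms:

| Family | $(p_1,\dots,p_5)$ | $(b_1,\dots,b_5)$ |
|---|---|---|
| I | $(2,3,1,0,6)$ | $(1,2,3,5,10)$ |
| II | $(3,4,0,-1,5)$ | $(1,3,1,2,13)$ |

Record the loops $\{1,3\},\{1,4\},\{2,3\},\{2,4\},\{1,5\}$. In both families their polynomials are, respectively,
$$
w^2-3w-1,\quad w^2-2w-5,\quad w^2-4w-3,\quad w^2-3w-10,\quad w^2-8w+2 .
$$
All five loops are stable. Here $R_{34}=(w-1)(2w-5)$, and the two families correspond to its two factors.

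The unrecorded loop $\{2,5\}$ has polynomial $w^2-9w-2$ in family I and $w^2-9w-19$ in family II. Its spectral radius in the variable $z$ is about $0.92$ in the first case and $1.08$ in the second. No amount of data from the five recorded loops can decide whether it is stable.

## VII. Conclusions

Atomic input-output libraries are not needed to predict new feedback interconnections. For generic SISO atoms of known common order and noise-free data, a tree of recorded loops reveals one coefficient of a compatible unrecorded loop. One cycle leaves finitely many candidates, and two cycles leave only the true one.

We counted the candidates for all odd cycles, for four-cycles, and for first-order atoms. For even $k\ge6$ and $n\ge2$, we proved only that $D(k,n)$ is finite and at least $k-2$. Its exact value remains open. Other open problems are a classification for unequal orders, an efficient algorithm for every graph with two cycles, and error bounds for noisy libraries.

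## Appendix A. Proof of (7)

*The number $N_Y$.* Let $H_i=\mathbb Q[h_i,g_i]/(h_i^{n_i},g_i^{n_i})$, and define
$$
L_i:H_i\to H_{i+1},\qquad L_i\phi=[h_i^{n_i-1}g_i^{n_i-1}](\phi K_i).
$$
Then $N_Y$ is the trace of the degree-preserving map $L=L_k\cdots L_1$ on $H_1$.

Put $e_i=h_i-g_i$. In $H_i\otimes H_{i+1}$,
$$
(e_i+e_{i+1})K_i=(h_i+h_{i+1})^{m_i}-(g_i+g_{i+1})^{m_i}=0 .
$$
Thus $L_ie_i=-e_{i+1}L_i$. Since $k$ is odd, $L$ anticommutes with multiplication by $e_1$.

Write $n=n_1$, and let $T_d$ be the trace of $L$ in degree $d$, with $T_{-1}=0$. The hard Lefschetz theorem [16, Ch. 0] for $\mathbb P^{n-1}\times\mathbb P^{n-1}$ states that multiplication by $(h_1+g_1)^{2s}$ is an isomorphism from degree $n-1-s$ to degree $n-1+s$ of $H_1$. Changing the sign of $g_1$ gives the same statement for $e_1^{2s}$.

It follows that $T_{n-1+s}=T_{n-1-s}$, and that multiplication by $e_1$ is injective below degree $n-1$. For $d\le n-1$, the trace of $L$ in degree $d$ of $H_1/e_1H_1$ is therefore $T_d+T_{d-1}$. Summing over $d$ gives
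$$
\operatorname{tr}\big(L\mid H_1/e_1H_1\big)=T_{n-1}+2\sum_{d<n-1}T_d=N_Y .
$$

Now $H_i/e_iH_i=\mathbb Q[w_i]/(w_i^{n_i})$. Modulo $e_{i+1}$, we have
$$
K_i=\sum_q\binom{m_i}{q}w_{i+1}^q\,\frac{h_i^{m_i-q}-g_i^{m_i-q}}{h_i-g_i}.
$$
Extracting the coefficient of $h_i^sg_i^{n_i-1}$ shows that $L_i$ induces
$$
w_i^{n_i-1-s}\longmapsto\binom{m_i}{n_{i+1}-1-s}\,w_{i+1}^{n_{i+1}-1-s}.
$$
The map induced by $L$ is thus diagonal with entries $\Lambda_s$. This proves the first identity.

*The number $N_W$.* If some $n_i=1$, both sides of the second identity vanish. Otherwise, expand
$$
(1+w_i+w_{i+1})^{m_i}=\sum_q\binom{m_i}{q}w_{i+1}^q(1+w_i)^{m_i-q},
$$
and write $q=n_{i+1}-1-s_{i+1}$. Only $s_{i+1}\ge1$ can contribute.

After division by $(1+w_i)^{n_i+1}$, the remaining power of $1+w_i$ is $s_{i+1}-1$. The preceding edge supplies $w_i^{n_i-1-s_i}$, so we must extract $w_i^{s_i-1}$ from that power. Hence
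$$
N_W=\sum_{s_1,\dots,s_k\ge1}\ \prod_i\binom{m_i}{n_{i+1}-1-s_{i+1}}\binom{s_{i+1}-1}{s_i-1}.
$$
A nonzero term requires $s_1\le s_2\le\dots\le s_k\le s_1$. All $s_i$ are then equal, and the sum is $\sum_{s\ge1}\Lambda_s$. ∎
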